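\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{\bf Robust admissibility of estimators of the mean vector in elliptical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent {\it Abstract:} Many shrinkage estimators improve on the sample mean under every elliptically contoured law. We determine how far admissibility shares this robustness. A Baranchik type estimator is admissible in its class under all elliptical laws with a finite moment of order $q$ if and only if it arises from a mixture of the power priors $\|\theta\|^{a-p}\sigma^{-a-1}$ with $0\le a\le\min(2,q-2)$. If the covariance matrix is known up to scale, these rules are admissible among all estimators. For any single law with finite variance, one tail index $\kappa$ decides which mixtures are admissible. In particular, with unknown covariance matrix, the sample mean is inadmissible if and only if $p>\min(2,\kappa)$. No estimator of any form with bounded risk under normality is admissible under all Student laws. We also find all admissible members of the Baranchik class for Student laws with $2<\nu<4$ degrees of freedom.

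\vspace{9pt}\noindent {\it Key Words and Phrases:} Admissibility, Blyth's method, Elliptically contoured distribution, Multivariate $t$, Power prior, Robustness, Shrinkage estimator.
\end{quotation}

\section{Introduction}
Elliptically contoured distributions are the usual setting in which to ask whether a normal theory result depends on normality. For the phenomenon of Stein (1956), the known answers are reassuring. The estimators of James and Stein (1961) and Baranchik (1970), with an estimated scale, beat the sample mean whatever the density generator is. See Srivastava and Bilodeau (1989), Cellier et al. (1989) and Kubokawa and Srivastava (2001). Arashi (2012) studied the Baranchik class with unknown covariance matrix and left its admissibility open. Since the generator is rarely known, one would like an estimator that is admissible for all generators at once.

We consider the location model
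\begin{equation}\label{m1}
Y_i=\theta+\Sigma^{1/2}e_i\in\R^p,\qquad 1\le i\le N,\quad N>p\ge1,
\end{equation}
where $\theta$ and the positive definite matrix $\Sigma$ are unknown and $(e_1,\dots,e_N)$ has joint density $g(\sum\|e_i\|^2)$. The only standing assumption on the generator $g$ is finite variance. The loss is $N(\delta-\theta)'\Sigma^{-1}(\delta-\theta)$. If the errors are standard normal variables divided by a common factor $\sqrt t$, with $t\sim\W$ independent of them, we speak of a \emph{normal mixture}. The choice $t\sim\chi^2_\nu/\nu$ is the Student model $t_\nu$ of Zellner (1976). A \emph{lognormal mixture} has $\log t\sim\mathcal N(0,L)$ for some $L>0$.

Let $S=\sum(Y_i-\bar Y)(Y_i-\bar Y)'$, $F=N\bar Y'S^{-1}\bar Y$ and $w=F/(1+F)$. The Baranchik class $\B$ consists of the estimators
\begin{equation}\label{cl}
\psi(w)\bar Y=\Big\{1-\frac{r(F)}{F}\Big\}\bar Y ,
\end{equation}
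where $\psi$, or equivalently $r$, is any real measurable function. These are the functions of $(\bar Y,S)$ that are equivariant under nonsingular linear maps. An estimator is \emph{$\B$-admissible} if no member of $\B$ dominates it.

We also use the \emph{scale model}
\begin{equation}\label{m2}
Z=(X,U)=(\theta,0)+\sigma e\in\R^p\times\R^m,\qquad m\ge1,\quad n=p+m,
\end{equation}
where $e$ has density $g(\|e\|^2)$, $\theta$ and $\sigma$ are unknown, and the loss is $\|\delta-\theta\|^2/\sigma^2$. This is the canonical form of linear regression with spherical errors, and of \eqref{m1} when $\Sigma$ is known up to a factor. Here $F=\|X\|^2/\|U\|^2$ and $\B$ consists of the estimators $\psi(w)X$. In the model \eqref{m1} we put $m=N-p$ and $n=N$. For $p=1$ the two models coincide.

The generator will enter through one number. Let $e_*$ be a single error coordinate and $T_*(x)=E[e_*^2;|e_*|>x]$. Define
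\begin{equation}\label{kap}
\kappa=\inf\big\{b>0:\ \exists\,c>0\ \ \forall\,x>0,\ \lambda\ge1,\quad T_*(\lambda x)\ge c\lambda^{-b}T_*(x)\big\},
\end{equation}
with $\inf\emptyset=\infty$. Up to sign this is a Matuszewska index (Bingham et al., 1987, Chapter 2). We have $\kappa=\infty$ for the normal law and $\kappa=\nu-2$ for $t_\nu$. If $E|e_*|^q<\infty$, then $T_*(x)=O(x^{2-q})$ and so $\kappa\ge q-2$.

For a positive function $H$ on $[0,1)$, for $a\ge0$, and for a probability measure $\tau$ on $[0,\infty)$, put
\begin{equation}\label{fam}
\psi_H=\frac{2H'}{nH+2wH'},\qquad H_a(w)={}_2F_1\Big(\frac n2,\frac a2;\frac p2;w\Big),\qquad H_\tau=\int H_a\,\tau(da).
\end{equation}
When $H_\tau$ is finite on $[0,1)$, let $\delta_\tau$ be the member of $\B$ with $\psi=\psi_{H_\tau}$. If $\tau$ is the point mass at $a$, we write $\delta_{[a]}$ and $\psi_{[a]}$. In the normal scale model, $\delta_{[a]}$ is the generalized Bayes rule for $\|\theta\|^{a-p}\sigma^{-a-1}d\theta\,d\sigma$, where $a=0$ stands for a point mass at $\theta=0$, and $\delta_\tau$ is the rule for a mixture of these priors. Thus $\delta_{[0]}=0$, $\delta_{[p]}$ is the sample mean, and $\delta_{[2]}$ is the harmonic prior estimator.

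Our objective is to identify all robustly admissible members of $\B$. Theorem 3.2 shows that they are exactly the estimators $\delta_\tau$, with $\tau$ restricted to an interval fixed by the number of moments assumed. It rests on Theorem 3.1, which settles the admissibility of every $\delta_\tau$ under every generator and so gives the critical dimension of the Stein effect. Theorem 3.3 shows that some moment restriction is unavoidable, even outside $\B$. Theorem 3.4 treats a single heavy-tailed Student law.

The closest earlier work is that of Maruyama and Strawderman (2020) in the scale model. Maruyama (2003) had observed that Bayes rules for power priors do not depend on $g$. Maruyama and Strawderman proved that $\delta_{[a]}$, $1<a\le2$, is admissible among equivariant estimators for positive differentiable generators with tails lighter than $t_4$ (than $t_6$ when $a=2$). They also obtained admissibility of $X$ for $p\le2$; Corollary 3.1 gives the exact tail condition needed for this. For normal errors, Maruyama and Strawderman (2021, 2023) proved admissibility among all estimators for a family containing $\delta_{[2]}$. Their 2017 paper gives a boundary for quasi-admissibility that is the same for all generators. With known scale, the admissibility theorems of Stein (1959) and James and Stein (1961) in dimensions one and two assume extra moments, and Perng (1970) and Fox (1981) gave examples of inadmissibility when such assumptions fail.

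\section{Risk Derivations}
This section contains the risk identities and inequalities that we need. The letters $c$ and $C$ denote positive constants that may change from line to line. In the scale model put
\[
\mu(d\rho)=\rho^2P(\|e\|\in d\rho),\qquad T(x)=\mu(x,\infty).
\]
Since $e/\|e\|$ is uniform and independent of $\|e\|$, we have $cT(2x)\le T_*(x)\le T(x)$. Hence $T$ may replace $T_*$ in \eqref{kap}.

\begin{lem}
The risk of $\psi(w)\bar Y$ in \eqref{m1} equals the risk of $\psi(w)X$ in the scale model with $m=N-p$, in which $e$ consists of $N$ of the error coordinates and $\xi:=\|\theta\|/\sigma$ is given the value $(N\theta'\Sigma^{-1}\theta)^{1/2}$. The index $\kappa$ is the same in the two models.
\end{lem}
\pf By equivariance take $\Sigma=I$. After an orthogonal transformation, $X=\sqrt N\bar Y=\sqrt N\theta+e_0$ and $S=V'V$, where $V$ is $(N-1)\times p$ and $(e_0,V)$ is spherical. Given $e_0$, the law of $V$ is invariant under rotations on the right. So $(X,F)$ has the law of $(X,\|X\|^2(S^{-1})_{11})$. Now $1/(S^{-1})_{11}$ is the squared distance of the first column of $V$ from the span of the others. Given $e_0$ and the other columns, the first column is spherical. This squared distance may therefore be replaced by the sum of squares of its first $N-p$ entries.\epf

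For the rest of this section we work in the scale model. For members of $\B$ the risk depends only on $\xi$, and we take $\sigma=1$. Write $z=(x,u)$, $\rho=\|z-(\theta,0)\|$ and $\bar g(s)=\frac12\int_s^\infty g$. Let $f_\xi$ and $A_\xi$ be the densities of the images under $F$ of the measures $\bar g(\rho^2)dz$ and $F^{-1}\|u\|^2g(\rho^2)dz$. Note that $n\bar g(\rho^2)dz$ is the mixture of the uniform laws on balls centered at $(\theta,0)$, with $\mu$ as the mixing measure of the radius. The next lemma is a form of the usual integration by parts identities (see Kubokawa and Srivastava, 2001) that needs no smoothness of $r$.

\begin{lem}
(i) For two members of $\B$ with finite risks $R_0,R_1$ and with $y_i=1+r_i$,
\begin{equation}\label{rd}
R_0-R_1=\int_0^\infty\big\{2n(y_1-y_0)f_\xi/F-(y_1^2-y_0^2)A_\xi\big\}\,dF .
\end{equation}
If $\zeta$ is continuously differentiable and $\zeta/F$ and $\zeta'$ are bounded, then
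\begin{equation}\label{ibp}
\int\zeta A_\xi\,dF=\int\{(m+2)\zeta/F-2\zeta'\}f_\xi\,dF .
\end{equation}
(ii) For a normal mixture let $\Pi_\xi$ be the image of $t^{-1}\W(dt)$ under $s=t\xi^2/2$, and let $H^\xi=H[\Pi_\xi]$, where
\begin{equation}\label{HP}
H[\Pi](w)=\int_{[0,\infty)}e^{-s}\,{}_1F_1(n/2;p/2;sw)\,\Pi(ds).
\end{equation}
With $\beta$ the Beta$(p/2,m/2)$ density, the risk of $\psi(w)X$ is
\begin{equation}\label{rq}
R(\xi,\psi)=\xi^2+\int_0^1(\psi^2-2\psi\psi_{H^\xi})\,dQ_\xi,\qquad dQ_\xi=\{nH^\xi+2w(H^\xi)'\}\,w\beta(w)\,dw .
\end{equation}
\end{lem}
\pf Since $\|x\|^2/F=\|u\|^2$, the loss of $(1-r/F)x$ minus the loss of $x$ is
\[
F^{-1}\big[(y^2-1)\|u\|^2-2(y-1)\,z'\{z-(\theta,0)\}\big].
\]
Also $\nabla_z\bar g(\rho^2)=-\{z-(\theta,0)\}g(\rho^2)$. As $F$ is constant on rays, integration by parts along rays shows that the image of $z'\{z-(\theta,0)\}g(\rho^2)dz$ has density $nf_\xi$. This gives \eqref{rd}. Integration by parts in $u$ gives \eqref{ibp}, because $\mathrm{div}_u(\zeta u/F)=(m+2)\zeta/F-2\zeta'$.

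For a normal mixture, $\bar g$ is the normal mixture with weights $t^{-1}\W(dt)$. By the Poisson representation of the noncentral beta law, the image of $\bar g(\rho^2)dz$ under $w$ has density $H^\xi\beta$. Thus $f_\xi=(1-w)^2H^\xi\beta\propto F^{-m/2-1}w^{n/2}H^\xi$. By \eqref{ibp}, $A_\xi=(m+2)f_\xi/F+2f_\xi'$, which gives $F^2A_\xi\,dF=dQ_\xi$. Now substitute $y_1=1+F-F\psi$ and $y_0=1+F$ in \eqref{rd}; the latter corresponds to the estimator $0$. Both sides of \eqref{rq} are infinite exactly when $\int\psi^2dQ_\xi=\infty$.\epf

We record some elementary facts. Let $H$ be a power series on $[0,1)$ with nonnegative coefficients and $H(0)>0$. Then $wH'/H$ is the mean of a power series distribution, so it is nondecreasing in $w$. For the estimator $\psi_HX$ we have
\begin{equation}\label{el}
w\psi_H=\frac{2wH'/H}{n+2wH'/H}\in[0,1),\qquad 1+r=\frac{n}{(1-w)(n+2wH'/H)} .
\end{equation}
In particular $\psi_H$ is bounded and the risk is finite. Next, $H_0=1$, and $H_a=H[\Pi]$ with $\Pi(ds)=s^{a/2-1}ds/\Gamma(a/2)$ for $a>0$. The coefficients of $H_a$ have monotone likelihood ratio in $a$. So $H_a$, $H_a'/H_a$ and $\psi_{[a]}$ increase strictly with $a$ on $0<w<1$. Finally, Gauss's formula for ${}_2F_1$ near $w=1$ gives, for $a>0$,
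\begin{equation}\label{as}
H_a(w)\sim C_a(1-w)^{-(m+a)/2},\qquad (1-w)H_a'/H_a\to(m+a)/2 .
\end{equation}

The following lemma says how much an admissible estimator has to shrink. For $\kappa\ge2$ its bound is the James--Stein constant $(p-2)/(m+2)$, as in Maruyama and Strawderman (2017). For $\kappa<2$ the bound is larger.

\begin{lem}
Let $\alpha=\min(2,\kappa)$. A member of $\B$ with finite risk, $r\ge-1$ and
\[
\limsup_{F\to\infty}r(F)<\frac{p-\alpha}{m+\alpha}
\]
is dominated by a member of $\B$, strictly at every $\xi$.
\end{lem}
\pf Let $y_0=1+r$. There are $\gamma>\alpha$, $\eta>0$ and $F_0>0$ such that $y_0^2+\eta\le n^2/(m+\gamma)^2$ for $F\ge F_0$. Let $\zeta$ be smooth, with bounded derivative, $0\le\zeta\le\eta$, and $\zeta=0$ on $(0,F_0]$. Put $y_1=(y_0^2+\zeta)^{1/2}$. Then $2n(y_1-y_0)\ge(m+\gamma)\zeta$. Writing $\zeta=\ep F^{1-\gamma/2}J(F)$, we obtain from \eqref{rd} and \eqref{ibp}
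\begin{equation}\label{gain}
R_0-R_1\ge\int\{2\zeta'+(\gamma-2)\zeta/F\}f_\xi\,dF=2\ep\int F^{1-\gamma/2}J'f_\xi\,dF .
\end{equation}
Let $J_0$ be smooth and nondecreasing, equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$. If $\gamma>2$, take $J=J_0(F/F_0)$ and $\ep$ small. Then \eqref{gain} is nonnegative. To make it positive for every $\xi$, replace $J$ by $J_0(F/F_0)F/(1+F)$; the derivative is then positive for $F>2F_0$, and $f_\xi$ charges this set because every ball about $(\theta,0)$ meets it.

If $\gamma>\kappa$, take $J=J_0(F/F_0)-J_0(F/B)$ with $B>2F_0$. A ball of radius $\rho>2\xi$ about $(\theta,0)$ contains the ball of radius $\rho/2$ about the origin, on which $F$ has a fixed law with positive density. So the first term of $J$ contributes at least $cT(2\xi)$ to the last integral in \eqref{gain}. A ball about $(\theta,0)$ meets the cone $\{F<2B\}$ only if its radius exceeds $\xi/\sqrt{1+2B}$. Choose $b\in(\kappa,\gamma)$. For $B\ge1$ the integral is at least
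\[
cT(2\xi)-CB^{-\gamma/2}\,T\big(\xi/\sqrt{1+2B}\big)\ \ge\ T(2\xi)\big\{c-CB^{(b-\gamma)/2}\big\},
\]
with constants free of $\xi$ and $B$. Here $T>0$ because $\kappa<\infty$. Take $B$ large, and then $\ep$ so small that $\zeta\le\eta$.\epf

The next lemma is a version of the necessary condition of Stein (1955).

\begin{lem}
If $\psi(w)X$ is $\B$-admissible under a normal mixture, then its risk is finite, and there are finite positive combinations $H^{(j)}$ of the functions $H^\xi$ such that $\psi_{H^{(j)}}\to\psi$ a.e.
\end{lem}
\pf The risk is finite for some $\xi$, since otherwise $X$ dominates. By \eqref{rq} and \eqref{el}, truncation to $[0,1/w]$ can only improve $\psi$, so $0\le\psi\le1/w$ a.e. The measures $Q_\xi$ are finite and comparable with each other on $(0,1/2]$. Hence the risk is finite for all $\xi$.

Fix $j\geq 2$. Let $\mathcal C$ be the set of $\phi$ with $0\le\phi\le1/w$ and $\phi=\psi$ on $(0,1/j)$. It is convex and weak$^*$ compact in $L^\infty(1/j,1)$. The functions
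\[
\Phi_\xi(\phi)=R(\xi,\phi)-R(\xi,\psi)+j^{-1}1(\xi=0)
\]
are convex and lower semicontinuous on $\mathcal C$. By admissibility the closed sets $\{\Phi_\xi\le0\}$ have no common point. The same is then true for finitely many of them, say for $\xi_0=0,\xi_1,\dots,\xi_k$. The minimax theorem gives weights $c_i\ge0$ with $\sum c_i\Phi_{\xi_i}>0$ on $\mathcal C$. Taking $\phi=\psi$ shows that $c_0>0$. Put $H^{(j)}=\sum c_iH^{\xi_i}$ and take $\phi=\psi_{H^{(j)}}$ on $(1/j,1)$. By \eqref{rq},
\[
c_0\int_{1/j}^1(\psi-\psi_{H^{(j)}})^2dQ_0\le\sum_ic_i\int_{1/j}^1(\psi-\psi_{H^{(j)}})^2dQ_{\xi_i}<\frac{c_0}j .
\]
A subsequence therefore converges a.e.\epf

The last two lemmas concern arbitrary competitors. They turn a risk inequality under $g$ into a Bayes inequality that does not involve $g$. This works even when $\int\rho^b\mu(d\rho)=\infty$, in which case the prior $\sigma^{-b-1}d\sigma$ cannot be used directly.

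\begin{lem}
Let $D:(0,\infty)\to(-\infty,\infty]$ be measurable and bounded below, and suppose that $\int D(\sigma\rho)\mu(d\rho)\le0$ for all $\sigma>0$. Then for every finite $b$ with $0<b\le\kappa$,
\[
\liminf_{s\downarrow0}\int_s^\infty D(\rho)\rho^{-b-1}d\rho\le0 .
\]
\end{lem}
\pf Call the integral $J(s)$; then $J(s)\ge-Cs^{-b}$. Suppose that $J\ge c>0$ on $(0,s_0]$. Integrating the hypothesis against $\sigma^{-b-1}d\sigma$ over $\sigma>s_0/x$ gives $\int\rho^bJ(s_0\rho/x)\mu(d\rho)\le0$. Hence $\int_{\rho\le x}\rho^b\mu(d\rho)\le Cx^bT(x)$ for all $x>0$. So for some $K>1$,
\[
x^bT(x)\le I(x):=\int\min(\rho,x)^b\mu(d\rho)=b\int_0^xs^{b-1}T(s)\,ds\le Kx^bT(x).
\]
Thus $xI'/I\ge b/K$ a.e., and $I(\lambda x)\ge\lambda^{b/K}I(x)$ for $\lambda\ge1$. It follows that $T(\lambda x)\ge K^{-1}\lambda^{b/K-b}T(x)$. Then $\kappa<b$, a contradiction.\epf

Fix a spherically symmetric probability density $\pi_1$ on $\R^p$ that vanishes outside $1/2\le\|\theta\|\le1$ and has a smooth square root. For $\ell\ge0$ let $\pi_\ell$ be the law of $\ell\theta$ when $\theta\sim\pi_1$. For $u\ne0$ put
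\[
M_b(z,\ell)=\int\rho^{-n-2-b}\pi_\ell(d\theta),\qquad G_b(z,\ell)=\int(\theta-x)\rho^{-n-2-b}\pi_\ell(d\theta).
\]

\begin{lem}
Let $\|h_0(z)\|\le C\|u\|^2/\|z\|$, and suppose that the risk of $X+h_0(Z)+h(Z)$ is nowhere larger than that of $X+h_0(Z)$. If $0<b<2$, $b\le\kappa$ and $\ell>0$, then
\begin{equation}\label{key}
\int\|h\|^2M_b(z,\ell)\,dz\le2\int h'\{G_b(z,\ell)-h_0M_b(z,\ell)\}\,dz .
\end{equation}
Both integrands have $L^1$ norm at most $C\ell^{-b}/\{b(2-b)\}$.
\end{lem}
\pf The hypotheses are preserved when $h_0$ and $h$ are replaced by $h_0(\ell z)/\ell$ and $h(\ell z)/\ell$. So we may take $\ell=1$. Let $\rho^2D(\rho)$ be the average of
\[
\|x+h_0+h-\theta\|^2-\|x+h_0-\theta\|^2
\]
when $\theta\sim\pi_1$ and $z$ is uniform on the sphere of radius $\rho$ about $(\theta,0)$. Since $\|x+h_0-\theta\|\le C\rho$, the function $D$ is bounded below. The risk inequality gives the other hypothesis of Lemma 2.5. Let $M^s$ and $G^s$ be $M_b$ and $G_b$ with the integrals restricted to $\rho>s$. By polar coordinates and Fubini's theorem, Lemma 2.5 states that
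\begin{equation}\label{tr}
\liminf_{s\downarrow0}\int\{\|h\|^2M^s-2h'(G^s-h_0M^s)\}\,dz\le0 .
\end{equation}
Put $\theta=x+\eta$, so that $\rho^2=\|\eta\|^2+\|u\|^2$. Symmetrizing in $\eta$ and using the Cauchy--Schwarz inequality, we get $\|G^s-h_0M^s\|^2\le\Omega M^s$ for all $s\ge0$, where
\[
\Omega(z)=2\int\|\eta\|^2\rho^{-n-2-b}\big\{\sqrt{\pi_1(x+\eta)}-\sqrt{\pi_1(x-\eta)}\big\}^2d\eta+2\|h_0\|^2M_b .
\]
The integral over $x$ of the squared difference is at most $C\min(1,\|\eta\|^2)$. Also $\|h_0\|\le C\rho\min(1,\rho)$ when $\|\theta\|\ge1/2$. Therefore
\[
\int\Omega\,dz\le C\int_0^\infty\min(1,\rho^2)\rho^{-b-1}d\rho\le\frac{C}{b(2-b)} .
\]
The integrand in \eqref{tr} is at least $-\Omega$, and it does not depend on $s$ once $s<\|u\|$. By Fatou's lemma its integral for $s=0$ is at most zero. Completing the square gives $\int\|h\|^2M_b\le4\int\Omega$. The assertions now follow from the Cauchy--Schwarz inequality.\epf

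\section{Main Results}
We first decide the admissibility of $\delta_\tau$ for a fixed generator. We then show that no other member of $\B$ is admissible for all generators.

\begin{thm}
Let $g$ be any generator with finite variance, and let $a^*$ be the supremum of the support of $\tau$.
\begin{enumerate}
\item[(i)] If $a^*>\min(2,\kappa)$, then in both models $\delta_\tau$ is dominated by a member of $\B$.
\item[(ii)] If $a^*\le\min(2,\kappa)$, then in the scale model every estimator whose risk is nowhere larger than that of $\delta_\tau$ equals $\delta_\tau$ a.e. Hence $\delta_\tau$ is admissible in the scale model and $\B$-admissible in \eqref{m1}.
\end{enumerate}
\end{thm}
\pf By Lemma 2.1 it is enough to treat the scale model.

(i) Let $0<\gamma<\gamma'<a^*$. By \eqref{as} and monotonicity in $a$, we have $\int_{a<\gamma}H_a\,\tau(da)\le H_\gamma=o(H_{\gamma'})$ as $w\to1$, while $H_{\gamma'}\le CH_\tau$. Therefore
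\[
H_\tau'\ge\frac{H_\gamma'}{H_\gamma}\int_{a\ge\gamma}H_a\,\tau(da)=\{1+o(1)\}\frac{m+\gamma}{2(1-w)}H_\tau .
\]
By \eqref{el}, $\limsup r\le(p-\gamma)/(m+\gamma)$. Take $\gamma>\min(2,\kappa)$ and apply Lemma 2.3.

(ii) If $a^*=0$, then $\delta_\tau=0$. A competitor has zero risk at $\theta=0$ for all $\sigma$, so it vanishes a.e. Suppose now that $a^*>0$, and fix $a_1\in(0,a^*)$. We follow the method of Blyth (1951) and Brown and Hwang (1982), with Lemma 2.6 in place of integration against a prior. Constants may depend on $\tau$, but not on $a$, $z$ or $\ep$.

\emph{Step 1: a Bayes representation.} For $0\le a\le2$ let $P_a=\int\pi_\ell\,d(\ell^a)$, where $d(\ell^0)$ is the unit mass at $0$. For $a>0$ this measure has density proportional to $\|\theta\|^{a-p}$, and in all cases $\ell^a\le P_a(\|\theta\|\le\ell)\le(2\ell)^a$.

The function $\rho^{-n-a}$ is a multiple of $\int\sigma^{-n-a-1}e^{-\rho^2/2\sigma^2}d\sigma$. So $\int\rho^{-n-a}P_a(d\theta)$ is a multiple of the marginal density of the normal model when $\sigma$ has measure $d\sigma/\sigma$ and $\theta/\sigma$ has measure $P_a$. This marginal density is $\|z\|^{-n}$ times the marginal density of the direction $z/\|z\|$, which is given by \eqref{HP}. Thus
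\[
\int\rho^{-n-a}P_a(d\theta)=c_a\|z\|^{-n}H_a(w).
\]
Taking $x=0$ shows that $c\le c_a\le C$. Put $\tilde\tau(da)=(n+a)c_a^{-1}\tau(da)$ and
\[
(M,G)(z)=\iint(M_a,G_a)(z,\ell)\,d(\ell^a)\,\tilde\tau(da).
\]
Differentiation in $\|u\|^2$ and in $x$ gives $M=\|z\|^{-n-2}(nH_\tau+2wH_\tau')$ and $G=2\|z\|^{-n-2}H_\tau'x-Mx$. Hence $\delta_\tau=x+G/M$.

\emph{Step 2: kernel bounds.} Let $\omega=z/\|z\|$ and $v=\|u\|/\|z\|$. For $0\le b\le2$ define
\[
K_b(\omega,\ell)=\big(v^{m+2+b}M_b(\omega,\ell),\ v^{m+b}G_b(\omega,\ell)\big).
\]
Then $K_b\to0$ as $\ell\to\infty$, and uniformly in $\omega$ and $b$,
\begin{equation}\label{kb}
\|\partial_\ell K_b\|+\|\partial_b\partial_\ell K_b\|\le C(1+\ell)^{-b-3}.
\end{equation}
To see this take $\|z\|=1$. For $\ell\le1/2$ or $\ell\ge4$, the distance $\rho$ is of exact order $1+\ell$ on the support of $\pi_\ell$. Substitute $\theta=\ell\theta_1$ and differentiate under the integral. Since $v^m\log v$ is bounded, the result is $O\{(1+\ell)^{-n-2-b}\log(2+\ell)\}$, which suffices as $n\ge2$. For $1/2\le\ell\le4$, substitute $\theta=x+v\eta$, after an integration by parts in $G_b$. This gives
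\[
K_b=\bigg(\int\frac{\pi_\ell(x+v\eta)\,d\eta}{(1+\|\eta\|^2)^{(n+2+b)/2}},\ \ \frac1{n+b}\int\frac{(\nabla\pi_\ell)(x+v\eta)\,d\eta}{(1+\|\eta\|^2)^{(n+b)/2}}\bigg).
\]
The derivatives of $\pi_\ell$ are bounded and $n>p$, so \eqref{kb} holds in this range too.

By \eqref{kb}, $\bar K_a(\omega):=\int K_a\,d(\ell^a)=-\int_0^\infty\ell^a\partial_\ell K_a\,d\ell$ is bounded. By homogeneity,
\begin{equation}\label{MG}
\big(\|z\|^{n+2}v^{m+2}M,\ \|z\|^{n+1}v^mG\big)=\int v^{-a}\bar K_a(\omega)\,\tilde\tau(da).
\end{equation}
For $a\ge a_1$ the first component of $\bar K_a$ is at least $c$. Indeed, when $\|z\|=1$ the set $\{v/2\le\|\theta-x\|\le v,\ (\theta-x)'x\ge0\}$ has volume at least $cv^p$, and on it $1/2\le\|\theta\|\le2$ and $\rho\le2v$. Put $\Theta(v)=\int v^{-a}\tilde\tau(da)$. Then $cv^{-a_1}\le\Theta\le Cv^{-2}$, and the range $a\ge a_1$ contributes at least a fixed fraction of $\Theta$. Therefore
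\begin{equation}\label{Mb}
c\,\Theta\le\|z\|^{n+2}v^{m+2}M\le C\Theta,\qquad\|G/M\|\le C\|z\|v^2 .
\end{equation}
In particular $h_0=G/M$ satisfies the hypothesis of Lemma 2.6.

\emph{Step 3: approximating priors.} For $0<\ep<\min(a_1/2,1/8)$ put
\[
b=b(a)=\max(a-\ep,\ep),\qquad\Lambda_a(\ell)=\ell^{\,b}e^{-\ep|\log\ell|}.
\]
For $a\le a^*$ we have $|b-a|\le\ep$, $\ep\le b\le2-\ep$ and $b\le\kappa$. The function $\Lambda_a$ is nondecreasing, and $\int\ell^{-b}d\Lambda_a\le4/\ep$. Define
\[
(M^\ep,G^\ep)=\iint(M_b,G_b)(z,\ell)\,d\Lambda_a(\ell)\,\tilde\tau(da),\qquad k_\ep=G^\ep/M^\ep-G/M .
\]
Suppose that the risk of $\delta_\tau+h$ is nowhere larger than that of $\delta_\tau$. The $L^1$ bounds of Lemma 2.6 allow us to integrate \eqref{key}, and we get
\begin{equation}\label{bl}
\int\|h\|^2M^\ep dz\le2\int h'k_\ep M^\ep dz<\infty .
\end{equation}
To estimate $k_\ep$, note that
\[
\big|\,\|z\|^{-b}e^{\ep|\log\|z\||}\Lambda_a(\|z\|\ell)-\ell^a\big|\le\ell^a\big(e^{2\ep|\log\ell|}-1\big)\le C\ep\,\ell^a\max(\ell,1/\ell)^{1/2}.
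\]
Integrating by parts and using both bounds in \eqref{kb}, we obtain
\[
\|z\|^{-b}\int K_b(\omega,\ell)\,d_\ell\Lambda_a(\|z\|\ell)=e^{-\ep|\log\|z\||}\{\bar K_a(\omega)+O(\ep)\}.
\]
Moreover $v^{-b}=v^\ep\{v^{-a}+O(\ep)\Theta\}$. For $a\ge2\ep$ there is no error term here. For $a<2\ep$ the error is at most $v^{-2\ep}-1\le(2\ep/a_1)v^{-a_1}$. Put $c_\ep(z)=v^\ep e^{-\ep|\log\|z\||}\le1$. Then the analogue of \eqref{MG} is
\[
\big(\|z\|^{n+2}v^{m+2}M^\ep,\ \|z\|^{n+1}v^mG^\ep\big)=c_\ep\Big\{\int v^{-a}\bar K_a\,\tilde\tau(da)+O(\ep)\Theta\Big\}.
\]
By \eqref{Mb}, for small $\ep$ and uniformly in $z$,
\begin{equation}\label{ap}
M^\ep=c_\ep M\{1+O(\ep)\},\qquad\|k_\ep\|\le C\ep\|z\|v^2 .
\end{equation}

\emph{Step 4: passage to the limit.} Under the uniform law of $\omega$, the density of $v$ is proportional to $v^{m-1}(1-v^2)^{p/2-1}$. From \eqref{Mb}, \eqref{ap} and $\Theta\le Cv^{-2}$,
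\[
\int\|k_\ep\|^2M^\ep dz\le C\ep^2\int_{-\infty}^\infty e^{-\ep|s|}ds\int_0^1v^{\ep-1}(1-v^2)^{p/2-1}dv\le C .
\]
By \eqref{bl}, $\int\|h\|^2M^\ep$ is bounded. Since $M^\ep\to M$ pointwise, Fatou's lemma gives $\int\|h\|^2M<\infty$. Let $\mathcal K$ be a compact subset of $\{u\ne0\}$. We have $k_\ep\to0$ uniformly on $\mathcal K$, and $M^\ep\le CM$ everywhere. So \eqref{bl} yields
\[
\int\|h\|^2M\,dz\le C\Big(\int_{\mathcal K^c}\|h\|^2M\,dz\Big)^{1/2}.
\]
Letting $\mathcal K$ increase shows that $h=0$ a.e.\epf

\begin{cor}
In either model, and for any generator with finite variance, the sample mean is inadmissible if and only if $p>\min(2,\kappa)$. Under $t_\nu$, $\nu>2$, it is therefore admissible exactly when $p=1$ and $\nu\ge3$, or $p=2$ and $\nu\ge4$.
\end{cor}
\pf The sample mean is $\delta_{[p]}$, since $H_p=(1-w)^{-n/2}$. After Theorem 3.1, only admissibility among all estimators in \eqref{m1} remains to be shown. The submodel $\Sigma=\sigma^2I$ is a scale model with $m=(N-1)p$ and the same $\kappa$. If $p\le\min(2,\kappa)$, an estimator as good as $\bar Y$ on this submodel equals $\bar Y$ a.e., by Theorem 3.1(ii).\epf

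If $p>\kappa$, we may take $\gamma\in(\kappa,p)$ in the proof of Lemma 2.3. The sample mean is then dominated by \eqref{cl} with a smooth $r\ge0$ of compact support, which lies in the Schwartz class used by Arashi (2012).

We now come to the classification. The idea is that a normal theory prior which can be written as a lognormal mixture for every variance $L$ extends, in the variable $\log s$, to a positive solution of the heat equation for all negative times. Such solutions are mixtures of exponentials (see Widder, 1963). We give a direct argument.

\begin{thm}
Let $q\ge2$ and $\delta\in\B$. In either model the following are equivalent.
\begin{enumerate}
\item[(i)] $\delta$ is $\B$-admissible for every generator with $E|e_*|^q<\infty$.
\item[(ii)] $\delta$ is $\B$-admissible for all lognormal mixtures and all $t_\nu$ with $\nu>q$.
\item[(iii)] $\delta=\delta_\tau$ a.e.\ for a probability measure $\tau$ on $[0,\min(2,q-2)]$.
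\end{enumerate}
In the scale model, ``$\B$-admissible'' may be replaced by ``admissible''.
\end{thm}
\pf A finite moment of order $q$ gives $\kappa\ge q-2$. So (iii) implies (i) by Theorem 3.1, with full admissibility in the scale model. Clearly (i) implies (ii). Assume (ii), and let $\delta$ correspond to $\psi$. By Lemma 2.1 we may work in the scale model.

\emph{Step 1: one prior serves all lognormal mixtures.} Fix $L$. Lemma 2.4 gives $H^{(j)}=H[\Pi^{(j)}]$ with $\psi_{H^{(j)}}\to\psi$ a.e., where $\Pi^{(j)}$ is a finite positive combination of the measures $\Pi_\xi$. Normalize so that $H^{(j)}(1/2)=1$. We have $w\psi\le1$ a.e. Equality means $r=-1$, and by Lemma 2.3 this cannot hold a.e.\ near $w=1$. By \eqref{el}, the sequence $w(H^{(j)})'/H^{(j)}$ is therefore bounded at points arbitrarily close to $1$. By monotonicity it is bounded on each interval $[0,w_1]$ with $w_1<1$, and then so is $H^{(j)}$.

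Since ${}_1F_1(n/2;p/2;x)\ge e^x$ for $x\ge0$, the measures $e^{-s}\Pi^{(j)}(ds)$ have bounded exponential moments of every order below $1$. A subsequence converges weakly, with all its moments, to a measure $e^{-s}\Pi(ds)$. The power series $H^{(j)}$ then converge to $H=H[\Pi]$ coefficientwise, and hence locally uniformly together with their derivatives. Thus $H(1/2)=1$ and $\psi=\psi_H$ a.e.

By \eqref{el}, $\psi$ determines $H$. The coefficients of $H$ determine the moments of $e^{-s}\Pi(ds)$, and these determine $\Pi$ because an exponential moment is finite. So $\Pi$ does not depend on $L$.

\emph{Step 2: this prior is a mixture of powers.} Let $\mathcal L$ be the set of measures on $(0,\infty)$ of the form $\varphi(s)ds/s$, where $\varphi(s)=\int s^{a/2}\tau'(da)$ is finite for all $s$ and $\tau'$ is a nonnegative measure on $\R$. This set is closed under vague limits of sequences. Indeed, $\varphi$ is convex in $\log s$, so $\varphi(s)$ is at most the mass of $[e^{-1/2}s,e^{1/2}s]$. Along a vaguely convergent sequence, the measures $\tau'$ thus have bounded exponential moments of every real order. A subsequence of them converges weakly together with these moments, and the limit represents the vague limit.

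For $\xi>0$, the measure $\Pi_\xi$ is a multiple of a normal law of variance $L$ in the variable $\log s$, while $\Pi_0$ is concentrated at $0$. Expanding the square in the normal density shows that the restriction of $e^{(\log s)^2/2L}\Pi^{(j)}$ to $(0,\infty)$ lies in $\mathcal L$. Let first $j\to\infty$ and then $L\to\infty$. It follows that the restriction of $\Pi$ to $(0,\infty)$ lies in $\mathcal L$. Since $\Pi(0,1)<\infty$, its measure $\tau'$ is carried by $(0,\infty)$. Hence
\[
H=\Pi\{0\}H_0+\int\Gamma(a/2)H_a\,\tau'(da),
\]
so $H/H(0)=H_\tau$ for a probability measure $\tau$ on $[0,\infty)$.

Finally, Theorem 3.1(i) applied to $t_\nu$ gives $a^*\le\min(2,\nu-2)$ for all $\nu>q$. This proves (iii).\epf

For $q=2$ only the estimator $0$ survives. The next result shows that leaving the class $\B$ does not help if the risk is to be bounded. It applies, in particular, to every estimator that is minimax under normality.

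\begin{thm}
For every $M>0$ there are $A>0$ and $\nu_0>2$, depending only on $M$, $p$ and $N$, with the following property. Let $\delta$ be any estimator in \eqref{m1} whose risk under normal errors is at most $M$. Then under $t_\nu$, $2<\nu<\nu_0$, the estimator $\delta\,1(F>A)$ has strictly smaller risk than $\delta$ at every $(\theta,\Sigma)$.
\end{thm}
\pf Write $\|x\|_\Sigma^2=Nx'\Sigma^{-1}x$ and $\xi=\|\theta\|_\Sigma$. Under normality, the risk of $\delta\,1(F>A)$ minus that of $\delta$ is
\[
\Delta(\theta,\Sigma)=E\big[(\xi^2-\|\delta-\theta\|_\Sigma^2)\,1(F\le A)\big].
\]
Let $\xi_1=2+2\sqrt M$, and choose $A$ so that $P(F\le A)=3/4$ when $\xi=\xi_1$. Given $\Sigma$, pick $\theta_1$ with $\|\theta_1\|_\Sigma=\xi_1$. By Markov's inequality the event $\mathcal E=\{\|\delta\|_\Sigma\ge2,\ F\le A\}$ has probability at least $1/2$ under $(\theta_1,\Sigma)$. The likelihood ratio of $\theta_1$ to $\theta$ has second moment $\exp\|\theta_1-\theta\|_\Sigma^2$ under $\theta$. So for $\xi\le1$ the Cauchy--Schwarz inequality gives
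\[
P_{\theta,\Sigma}(\mathcal E)\ge\tfrac14e^{-(\xi_1+1)^2}=:2c_0 ,
\]
and on $\mathcal E$ we have $\|\delta-\theta\|_\Sigma\ge1$. For every $\xi$, the cone argument of Lemma 2.3 gives $P(F\le A)\le P\{\chi^2_N\ge\xi^2/(1+A)\}$. Thus $\Delta\le\bar\Delta(\xi^2)$, where
\[
\bar\Delta(s)=-c_0\quad(s\le c_0),\qquad\bar\Delta(s)=sP\{\chi^2_N\ge s/(1+A)\}\quad(s>c_0).
\]
Under $t_\nu$ both risks are finite, and their difference is $\int t^{-1}\Delta(\theta,\Sigma/t)\W(dt)$. This is negative for $\xi=0$. For $\xi>0$ it is at most a positive multiple of
\[
\int_0^\infty\bar\Delta(s)s^{\nu/2-2}e^{-\nu s/2\xi^2}ds\le e^{-\nu c_0/2\xi^2}\int_0^\infty\bar\Delta(s)s^{\nu/2-2}ds ,
\]
where we used that $\bar\Delta$ changes sign only at $c_0$. As $\nu\downarrow2$, the part of the last integral over $(0,c_0]$ tends to $-\infty$ and the rest stays bounded.\epf

For a single Student law without a fourth moment, the admissible members of $\B$ can be listed. In contrast with the normal theory of Brown (1971), no integral test appears. Part (i) below is a truncation argument in the manner of Stein (1964).

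\begin{thm}
Consider either model under $t_\nu$, and let $\kappa=\nu-2>0$.
\begin{enumerate}
\item[(i)] If $\psi$ has finite risk and exceeds $\psi_{[\kappa]}$ on a set of positive measure, then $\min(\psi,\psi_{[\kappa]})$ has strictly smaller risk everywhere.
\item[(ii)] Let $\nu<4$. A member of $\B$ is $\B$-admissible if and only if $\psi=\psi_H$ a.e., where
$H(w)=\int H_\kappa(\lambda w)\,\pi(d\lambda)$ for a probability measure $\pi$ on $[0,1]$.
\end{enumerate}
\end{thm}
\pf Put $\lambda=\xi^2/(\nu+\xi^2)\in[0,1)$. Here $t^{-1}\W(dt)$ is a multiple of a gamma law of shape $\kappa/2$, and termwise integration in \eqref{HP} gives
\[
H^\xi(w)=\frac{\nu}{\nu-2}(1-\lambda)^{\kappa/2}H_\kappa(\lambda w).
\]
So the pointwise minimizer in \eqref{rq} is $\phi_\lambda(w)=\lambda\psi_{[\kappa]}(\lambda w)$. By \eqref{el}, $\phi_\lambda\le\psi_{[\kappa]}$, which proves (i). Necessity in (ii) follows from Lemma 2.4 and the weak compactness of the set of probability measures on $[0,1]$.

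For sufficiency let $E_\kappa=nH_\kappa+2wH_\kappa'$, and for $0\le\lambda\le1$ put
\[
\Delta_\lambda(\psi)=\int_0^1\{(\psi-\phi_\lambda)^2-(1-\phi_\lambda)^2\}E_\kappa(\lambda w)\,w\beta(w)\,dw .
\]
For $\lambda<1$ this is a positive multiple of the risk of $\psi$ minus that of the sample mean. By \eqref{el} and \eqref{as}, $E_\kappa(w)$ has exact order $(1-w)^{-(m+\kappa)/2-1}$, and $|1-\phi_\lambda|\le C(1-\lambda w)$. Moreover
\[
(1-\lambda w)^2E_\kappa(\lambda w)\,w\beta(w)\le C\{(1-w)^{-\kappa/2}+(1-w)^{m/2-1}\},
\]
which is integrable because $\kappa<2$. Hence $\Delta_\lambda(\psi)$ is bounded below and lower semicontinuous in $\lambda$ for every $\psi$. It is continuous in $\lambda$ if $|1-\psi|\le C(1-w)$.

Now $\psi_H$ is the average of $\phi_\lambda$ with weights $E_\kappa(\lambda w)\pi(d\lambda)$. It is therefore the a.e.\ unique minimizer of $\int\Delta_\lambda(\psi)\pi(d\lambda)$, and the minimum is finite. Suppose that $\Delta_\lambda(\psi)\le\Delta_\lambda(\psi_H)$ for all $\lambda<1$. If $\pi\{1\}>0$, then
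\[
|1-\psi_H|\le\frac{C(1-w)^{-(m+\kappa)/2}}{\pi\{1\}E_\kappa(w)}\le C(1-w),
\]
so the inequality extends to $\lambda=1$. In either case it holds $\pi$-a.e., and $\psi=\psi_H$ a.e.\epf

We close the section with three examples under $t_\nu$.

First, let $2<\nu<\min(4,p+2)$. By Theorem 3.4(i) and monotonicity in $a$, the explicit estimator $\delta_{[\nu-2]}$ dominates both the sample mean and $\delta_{[2]}$. By Theorem 3.1 it is admissible in the scale model. This includes the estimation of a single mean when $2<\nu<3$.

Second, let $p\ge3$ and $2<\nu<4$. The James--Stein estimator, with $r\equiv(p-2)/(m+2)$, is dominated by its truncation in Theorem 3.4(i). The function $r$ of this truncation tends to the larger limit $(p-\kappa)/(m+\kappa)$. So the condition on the limit of $r$, which Arashi (2012, Theorem 3.2) carries over from Maruyama and Strawderman (2005), is not necessary for these laws.

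Third, since $\phi_\lambda\le\psi_{[\kappa]}$, every $\psi$ with $2\psi_{[\kappa]}-1\le\psi\le1$ is at least as good as the sample mean. We have $\psi_{[\kappa]}(0)=\kappa/p$. Hence for $p>2(\nu-2)$ and small $A>0$, the preliminary test estimator $\bar Y\,1(F>A)$ dominates $\bar Y$. For risk formulas for such estimators under spherical errors, see Giles (1991).

\section{Conclusions}
Admissibility is far less robust over elliptical models than domination of the sample mean. Within the Baranchik class it holds for all generators with $q$ moments exactly for the mixtures of power priors with exponents up to $\min(2,q-2)$. For a fixed generator the bound on the exponents is $\min(2,\kappa)$, and the sample mean is inadmissible exactly when the dimension exceeds this bound. Under finite variance alone, no estimator with bounded normal risk is admissible throughout.

All our inadmissibility results, and Corollary 3.1, hold without restriction when $\Sigma$ is completely unknown. For $p\ge2$, the other admissibility statements in that model are relative to $\B$, as is Theorem 3.4(ii) in both models. We have not classified the robustly admissible estimators outside $\B$. Nor have we found the smallest $q$ that allows a minimax estimator to be admissible for all generators with $q$ moments; by Theorem 3.3 it is strictly larger than $2$.

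\section*{References}
\def\rf{\par\smallskip\noindent\hangindent 25pt}

\rf Arashi, M., (2012). Estimation of mean vector in elliptical models, arXiv:1203.1125.

\rf Baranchik, A. J., (1970). A family of minimax estimators of the mean of a multivariate normal distribution, {\em Ann. Math. Statist.}, {\bf41}, 642--645.

\rf Bingham, N. H., Goldie, C. M. and Teugels, J. L., (1987). {\em Regular Variation}, Cambridge University Press.

\rf Blyth, C. R., (1951). On minimax statistical decision procedures and their admissibility, {\em Ann. Math. Statist.}, {\bf22}, 22--42.

\rf Brown, L. D., (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems, {\em Ann. Math. Statist.}, {\bf42}, 855--903.

\rf Brown, L. D. and Hwang, J. T., (1982). A unified admissibility proof, in {\em Statistical Decision Theory and Related Topics III}, Vol. 1, 205--230, Academic Press, New York.

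\rf Cellier, D., Fourdrinier, D. and Robert, C., (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions, {\em J. Mult. Anal.}, {\bf29}, 39--52.

\rf Fox, M., (1981). An inadmissible best invariant estimator: the i.i.d. case, {\em Ann. Statist.}, {\bf9}, 1127--1129.

\rf Giles, J. A., (1991). Pre-testing for linear restrictions in a regression model with spherically symmetric disturbances, {\em J. Econometrics}, {\bf50}, 377--398.

\rf James, W. and Stein, C., (1961). Estimation with quadratic loss, {\em Proc. Fourth Berkeley Symp. Math. Statist. Prob.}, {\bf1}, 361--379.

\rf Kubokawa, T. and Srivastava, M. S., (2001). Robust improvement in estimation of a mean matrix in an elliptically contoured distribution, {\em J. Mult. Anal.}, {\bf76}, 138--152.

\rf Maruyama, Y., (2003). A robust generalized Bayes estimator improving on the James--Stein estimator for spherically symmetric distributions, {\em Statist. Decisions}, {\bf21}, 69--77.

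\rf Maruyama, Y. and Strawderman, W. E., (2005). Necessary conditions for dominating the James--Stein estimator, {\em Ann. Inst. Statist. Math.}, {\bf57}, 157--165.

\rf Maruyama, Y. and Strawderman, W. E., (2017). A sharp boundary for SURE-based admissibility for the normal means problem under unknown scale, {\em J. Mult. Anal.}, {\bf162}, 134--151.

\rf Maruyama, Y. and Strawderman, W. E., (2020). Admissible Bayes equivariant estimation of location vectors for spherically symmetric distributions with unknown scale, {\em Ann. Statist.}, {\bf48}, 1052--1071.

\rf Maruyama, Y. and Strawderman, W. E., (2021). Admissible estimators of a multivariate normal mean vector when the scale is unknown, {\em Biometrika}, {\bf108}, 997--1003.

\rf Maruyama, Y. and Strawderman, W. E., (2023). On admissible estimation of a mean vector when the scale is unknown, {\em Bernoulli}, {\bf29}, 153--180.

\rf Perng, S. K., (1970). Inadmissibility of various ``good'' statistical procedures which are translation invariant, {\em Ann. Math. Statist.}, {\bf41}, 1311--1321.

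\rf Srivastava, M. S. and Bilodeau, M., (1989). Stein estimation under elliptical distributions, {\em J. Mult. Anal.}, {\bf28}, 247--259.

\rf Stein, C., (1955). A necessary and sufficient condition for admissibility, {\em Ann. Math. Statist.}, {\bf26}, 518--522.

\rf Stein, C., (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, {\em Proc. Third Berkeley Symp. Math. Statist. Prob.}, {\bf1}, 197--206.

\rf Stein, C., (1959). The admissibility of Pitman's estimator of a single location parameter, {\em Ann. Math. Statist.}, {\bf30}, 970--979.

\rf Stein, C., (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean, {\em Ann. Inst. Statist. Math.}, {\bf16}, 155--160.

\rf Widder, D. V., (1963). The role of the Appell transformation in the theory of heat conduction, {\em Trans. Amer. Math. Soc.}, {\bf109}, 121--134.

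\rf Zellner, A., (1976). Bayesian and non-Bayesian analysis of the regression model with multivariate Student-$t$ error terms, {\em J. Amer. Statist. Assoc.}, {\bf71}, 400--405.

\end{document}
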